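# A Short Convergence Proof for Asynchronous Distributed Dropout via a Linear Delay Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dun et al. state that AsyncDrop, which trains randomly masked submodels with stale gradients, converges linearly up to an error neighborhood on a wide one-hidden-layer CNN. We give a short proof. The training residual solves a linear delay equation with a fixed matrix and a forcing term, and a scalar induction bounds the fundamental solution of that equation. The argument needs less width than the original, and its error bound is dominated by three of the original seven terms. We also settle two points in the statement. The constant in the step size must be inversely proportional to the delay bound. With the kernel normalized as in the original appendix, the stated rate holds exactly when filters are kept with probability above $1/8$. Once a missing factor is restored, it holds for every keep probability.

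## 1 Introduction

**Background on AsyncDrop.** In asynchronous federated learning, clients write to the global model without waiting for each other. AsyncDrop [1] also lets each client train only a random subset of the filters. Its updates are therefore stale, noisy and biased. Theorem 4.1 of [1] asserts linear convergence nonetheless, in the Neural Tangent Kernel (NTK) regime [12].

**The step-wise analysis.** The proof in [1], the only one we know, expands the squared loss after each update. It splits the filters by activation pattern, tracks the spectrum of a moving kernel, and compares stale gradients and stale biases with fresh ones. The loss bound and the weight movement are then proved by a joint induction. This suggests a question:

> *Can the delay be handled once, in a linear problem, separately from the network and the masks?*

**What is different in this work?** We show that it can. Our contributions are the following.

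- We replace the step-wise analysis by one exact identity and a scalar lemma on delays. Stale and fresh gradients are never compared.
- We obtain every initialization estimate from Chebyshev's inequality. The only concentration result we import is Hoeffding's inequality for sub-Gaussian sums.
- We bound the full expectation over all masks, including those that drive the weights far from initialization. We also remove the assumption, made inside the proof in [1], that the residual norm decreases along the trajectory.

## 2 Problem Setup

**Network.** We use the model of [1, Appendix C]. Image $i\in[n]$ has patches $x_{i1},\dots,x_{ip}\in\mathbb R^d$ and label $y_i$. There are $m$ trainable filters $W=(w_1,\dots,w_m)$, and each is kept with probability $\xi\in(0,1]$. The contribution $h_r$ of filter $r$ and the output $u_t$ of the global model are the vectors in $\mathbb R^n$ given by

$$h_r(w)_i=\sum_{j=1}^p a_{rj}\max\{\langle x_{ij},w\rangle,0\},\qquad u_t=\xi\sum_{r=1}^m h_r(w_{r,t}).$$

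The Jacobian $J_r(w)\in\mathbb R^{n\times d}$ has $i$-th row $\sum_j a_{rj}\mathbb I\{\langle x_{ij},w\rangle\ge0\}x_{ij}^\top$. The NTK is

$$H^\infty_{ii'}=\frac1{p^2}\sum_{j=1}^p\langle x_{ij},x_{i'j}\rangle\,\mathbb P_{w\sim\mathcal N(0,I)}\big(\langle x_{ij},w\rangle\ge0,\ \langle x_{i'j},w\rangle\ge0\big).$$

Put $\lambda_0=\lambda_{\min}(H^\infty)$ and $\lambda=\xi\lambda_0$.

**Assumption 2.1 (Training data).** We have $\|x_{ij}\|\le1$, $|y_i|\le C_y$ and $\lambda_0>0$.

The normalization in [1] implies the first two conditions, and its width hypothesis requires the third.

**Assumption 2.2 (Initialization).** The filters $w_{r,0}\sim\mathcal N(0,\kappa^2I)$ and the weights $a_{rj}$, uniform on $\{\pm1/(p\sqrt m)\}$, are independent. The $a_{rj}$ are not trained.

**Asynchronous training.** The masks $M^{(s)}_{r,k}$, for subnetworks $s\in[S]$, are independent Bernoulli$(\xi)$ variables. At time $k$, subnetwork $s$ outputs $u^{(s)}_k=\sum_rM^{(s)}_{r,k}h_r(w_{r,k})$. With $N_{r,k}=\max\{1,\sum_sM^{(s)}_{r,k}\}$, the update is

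$$w_{r,t+1}=w_{r,t}-\eta\,g_{r,\tau(t)},\qquad g_{r,k}=\frac{J_r(w_{r,k})^\top}{N_{r,k}}\sum_{s=1}^SM^{(s)}_{r,k}\big(u_k^{(s)}-y\big).$$

Here $\tau$ is any fixed schedule with $\max\{0,t-E\}\le\tau(t)\le t$, where the integer $E\ge0$ bounds the delay. A filter belongs to some subnetwork with probability $\theta=1-(1-\xi)^S$.

## 3 Challenges in the Statement and Related Work

**The statement to be proved.** In [1], $E$ and $\kappa$ are constants, $\eta=O(\lambda_0/n^2)$, and

$$m=\Omega\Big(\max\Big\{\frac{n^4K^2}{\lambda_0^4\delta^2}\max\{n,d\},\ \frac n{\lambda_0}\Big\}\Big).$$

The conclusion is

$$\mathbb E\|u_{t+1}-y\|^2\le\Big(1-\frac{\theta\eta\lambda_0}4\Big)^t\|u_0-y\|^2+O(T_1+\dots+T_7).\tag{1}$$

The seven terms are nonnegative. We will need only

$$T_1=\frac{\theta\eta\lambda_0^3\xi^2\kappa^2E^2}{n^2},\qquad T_2=\frac{\xi^2(1-\xi)^2\theta\eta n^3\kappa^2d}{m\lambda_0},\qquad T_7=\frac{n\kappa^2(\theta-\xi^2)}S.$$

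The statement leaves $K$ and $\delta$ undefined. We read it as in its synchronous counterparts [2, 3]. Thus $K$ is the number of updates, $\mathbb E$ averages over all masks, and (1) is to hold for all $t<K$ with probability at least $1-\delta$ over the initialization.

**Challenges.** Two points need care. $i)$ The expansion of $I_{1,t}$ in [1, Appendix D.5] loses a factor $\xi$. The rate is really governed by $\lambda=\xi\lambda_0$, which is the normalization used in [2]. $ii)$ The constant in $\eta=O(\lambda_0/n^2)$ has to depend on $E$. Proposition 4.3 shows that no proof can avoid either point.

**Related Work.** Confining the filters near initialization and counting activation changes is the method of Du et al. [4]. Arora et al. [5] unroll the residual around the fixed kernel. Our mask moments follow the conditioning argument of Liao and Kyrillidis [2], whose analysis was carried to CNNs in [3]. The small sub-Gaussian constant of a biased coin goes back to Kearns and Saul [10].

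For quadratics with a constant delay, Arjevani, Shamir and Srebro [6] reduce to a scalar recursion and study it with generating functions. We make the same reduction for variable delays. We then use the classical non-oscillation argument for delay equations; see [7]. Other treatments of delays use virtual iterates [8] or sequence inequalities [9], and our last induction is of the latter kind. Our contribution is to combine these ideas into a short proof for AsyncDrop. Everything we use from these works is proved below.

## 4 Convergence of Asynchronous Distributed Dropout

**Theoretical Results.** Define

$$V=n\kappa^2\Big(\frac{1-\xi}S+\frac{(1-\xi)^2}m\Big).$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\beta\in(0,\frac14]$. There are an absolute constant $C$ and a constant $c>0$, depending only on $\beta$ and $C_y/\kappa$, with the following property. Let $K\ge1$ and $\delta\in(0,1)$, and suppose*

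$$m\ge\frac{n^4K^2}{c\,\lambda^4\delta},\qquad 0<\eta\le\frac{c\,\lambda}{(E+1)n^2}.\tag{2}$$

*Then, with probability at least $1-\delta$ over the initialization, for all $t\le K$,*

$$\mathbb E\|u_t-y\|^2\le\big(1-(2-4\beta)\theta\eta\lambda\big)^t\|u_0-y\|^2+\frac C\beta\cdot\frac{(E+1)\eta\xi^2n^2}{\theta\lambda}\,V.\tag{3}$$

**Corollary 4.2 (The theorem of [1]).** *Assume the width and step-size hypotheses of [1], with the step-size constant proportional to $1/(E+1)$. Then (1) holds with error $O(T_1+T_2+T_7)$:*

*$i)$ for every $\xi\in(0,1]$, if $\lambda_0$ is replaced by $\lambda$ throughout;*

*$ii)$ as written, for every $\xi>1/8$.*

*The constant in the error is absolute. The one exception is case $ii)$ with $\xi<1/4$, where the constants also depend on $\xi$.*

**Proposition 4.3 (Both qualifications are necessary).** *There is a dataset with $n=1$ on which (1), as written, fails for some $K$ and arbitrarily large $m$, whatever the constant in its error term, in each of these cases:*

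*$i)$ $\xi\le1/8$, $E=0$ and $0<\eta\le1$;*

*$ii)$ $\xi=1$ and $8\lambda_0/((E+1)n^2)<\eta\le1$.*

**Remark #1.** The proof rests on the identity $e_{t+1}=e_t-\eta\theta\xi H^\infty e_{\tau(t)}-\eta\xi b_t$ for the residual $e_t=u_t-y$. Without the forcing $b_t$, each eigencomponent keeps its sign and shrinks. A stale value is then at least as large in magnitude as the current one, so staleness cannot slow the decay. The forcing consists of a martingale difference, a small multiple of the residual, and a small remainder.

**Remark #2.** Compared with [1], the width in (2) saves a factor $\max\{n,d\}/\delta$. The error in (3) is proportional to $\eta$, unlike $T_7$. It vanishes at $\xi=1$ for every $E$, so asynchrony alone creates no error neighborhood.

## 5 Concluding Remarks

In the NTK regime, AsyncDrop is a perturbation of a linear delay equation that does not oscillate. This yields the guarantee of [1] for every keep probability at which it is true, and a corrected guarantee for the others. As in [1], the analysis covers one local step on the full dataset. It does not cover several local steps or score-based masks.

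## Appendix A: Mathematical Formulation of the Residual Dynamics

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\lesssim$ for inequality up to an absolute constant. Each row of $J_r(w)$ has norm at most $m^{-1/2}$, so $\|J_r(w)\|_F\le\sqrt{n/m}$. Since $\operatorname{tr}H^\infty\le n$, we have $\|H^\infty\|\le n$ and $\lambda\le\xi\le\theta\le1$. Set

$$\alpha=\theta\eta\lambda,\qquad\rho=1-\alpha,\qquad\Gamma_t=\sum_{j<t}\rho^j\le\min\{t,1/\alpha\},\qquad\epsilon^2=(E+1)\eta\lambda+\frac1{m\delta}.$$

By (2), $\epsilon n\le\sqrt{2c}\,\lambda\le1$. Let $\mathcal B$ be the set of $W$ with $\|w_r-w_{r,0}\|\le\kappa\epsilon^2$ for all $r$.

**An exact identity.** Let $\chi_{r,k}$ indicate that some subnetwork contains filter $r$ at time $k$. Then

$$g_{r,k}=J_r(w_{r,k})^\top(\chi_{r,k}e_k+z_{r,k}),\qquad z_{r,k}=\frac1{N_{r,k}}\sum_sM^{(s)}_{r,k}\big(u_k^{(s)}-u_k\big).$$

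Let $\bar J_{r,t}$ be the average of $J_r$ over the segment from $w_{r,t}$ to $w_{r,t+1}$. Since $h_r$ is continuous and piecewise linear, $h_r(w_{r,t+1})-h_r(w_{r,t})=-\eta\bar J_{r,t}\,g_{r,\tau(t)}$. Define

$$A_{r,t}=\bar J_{r,t}J_r(w_{r,\tau(t)})^\top,\qquad A_r=J_r(w_{r,0})J_r(w_{r,0})^\top.$$

Both have Frobenius norm at most $n/m$. Summing over $r$ gives

$$e_{t+1}=e_t-\eta\theta\xi H^\infty e_{\tau(t)}-\eta\xi\,b_t,\tag{4}$$

where

$$b_t=D_te_{\tau(t)}+\sum_rA_{r,t}z_{r,\tau(t)},\qquad D_t=\sum_r\chi_{r,\tau(t)}A_{r,t}-\theta H^\infty.$$

## Appendix B: Proof of Convergence

### B.1 The Delay Equation

**Lemma B.1.** *We have $\rho^{-E}\le2$. There are deterministic matrices $G_{t,j}$ with $\|G_{t,0}\|\le\rho^t$ and $\|G_{t,j}\|\le2\rho^{t-j}$ such that*

$$e_t=G_{t,0}e_0-\eta\xi\sum_{j<t}G_{t,j+1}b_j.\tag{5}$$

*Proof.* Let $Q=\eta\theta\xi H^\infty$. Set $G_{t,j}=0$ for $t<j$, $G_{j,j}=I$, and $G_{t+1,j}=G_{t,j}-QG_{\tau(t),j}$ for $t\ge j$. Then (5) follows from (4) by linearity.

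Each eigenvalue $\mu$ of $Q$ satisfies $\alpha\le\mu\le\eta n\le1/(4E+4)$. Hence $\rho^E\ge(1-2\mu)^E\ge\frac12$. On the corresponding eigenspace, $G_{t,j}$ is a scalar $\gamma_t$ with $\gamma_{t+1}=\gamma_t-\mu\gamma_{\tau(t)}$ for $t\ge j$. We claim that

$$0<(1-2\mu)\gamma_t\le\gamma_{t+1}\le\gamma_t\qquad(t\ge j).$$

Indeed, the claim at earlier times gives $0\le\gamma_{\tau(t)}\le(1-2\mu)^{-E}\gamma_t\le2\gamma_t$, which gives the claim at time $t$.

Whenever $\tau(t)\ge j$, we thus have $\gamma_{\tau(t)}\ge\gamma_t$, and so $\gamma_{t+1}\le\rho\gamma_t$. This covers every step if $j=0$, and all but the first $E$ steps otherwise. ∎

### B.2 Estimates at Initialization

**Lemma B.2.** *With probability at least $1-\delta$, the following hold.*

*(a) $\|e_0\|\lesssim(\kappa+C_y)\sqrt{n/\delta}$ and $\|\sum_rA_r-H^\infty\|\lesssim\epsilon n$.*

*(b) For all $W\in\mathcal B$, $\sum_r\|h_r(w_r)\|^2\lesssim n\kappa^2$ and $\|\sum_rA_rh_r(w_r)\|\lesssim\epsilon n\kappa\sqrt{n/m}$.*

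*(c) If $W_{\tau(t)},W_t,W_{t+1}\in\mathcal B$, then $\sum_r\|A_{r,t}-A_r\|^2\lesssim\epsilon^2n^2/m$.*

*Proof.* Write $h_r^0=h_r(w_{r,0})$. Let $\phi_r$ be the fraction of the $np$ pairs $(i,j)$ for which $x_{ij}\ne0$ and $|\langle x_{ij},w_{r,0}\rangle|\le\kappa\epsilon^2\|x_{ij}\|$.

For i.i.d. vectors $Z_r$, Chebyshev's inequality gives $\|\sum_rZ_r-m\mathbb EZ_1\|^2\le5m\,\mathbb E\|Z_1\|^2/\delta$ with probability at least $1-\delta/5$. We apply it five times, using the Frobenius norm for matrices.

| $Z_r$ | $m\,\mathbb EZ_1$ | second moment of $Z_1$ is at most |
|---|---|---|
| $h_r^0$ | $0$ | $n\kappa^2/m$ |
| $A_r$ | $H^\infty$ | $n^2/m^2$ |
| $\Vert h_r^0\Vert^2$ | $\le n\kappa^2$ | $3n^2\kappa^4/m^2$ |
| $A_rh_r^0$ | $0$ | $n^3\kappa^2/m^3$ |
| $\phi_r$ | $\le m\epsilon^2$ | $\epsilon^2$ |

The two zero means hold because these variables are odd in $(a_{rj})_j$. The moments of $h_r^0$ follow from Jensen's inequality and the second and fourth Gaussian moments. The last row uses that the standard Gaussian density is below $\frac12$.

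Since $1/(m\delta)\le\epsilon^2\le1$, we obtain (a), part (b) at $W_0$, and $\sum_r\phi_r\lesssim m\epsilon^2$. Part (b) extends to $\mathcal B$ because $\|h_r(w_r)-h_r^0\|\le\kappa\epsilon^2\sqrt{n/m}$ there.

Inside $\mathcal B$, only the pairs counted by $\phi_r$ can change activation. If a fraction $f\le1$ of the patches of image $i$ change, row $i$ of $J_r$ moves by a vector of squared norm at most $f^2/m\le f/m$. So $\|J_r(w_r)-J_r(w_{r,0})\|_F^2\le n\phi_r/m$. As $\mathcal B$ is convex, $\|A_{r,t}-A_r\|\le2(n/m)\sqrt{\phi_r}$, which gives (c). ∎

For the rest of Appendix B, fix such an initialization. Probabilities now refer to the masks, and $\mathbb E_k$ conditions on the masks before time $k$. These masks determine $W_k$.

### B.3 Mask Noise

Recall the norm $\|X\|_{\psi_2}=\inf\{v>0:\mathbb E\exp(\|X\|^2/v^2)\le2\}$. Hoeffding's inequality [11, Proposition 2.6.1] states that independent centered real variables $\nu_l$ and fixed scalars $v_l$ satisfy

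$$\Big\|\sum_l\nu_lv_l\Big\|_{\psi_2}^2\lesssim\sum_l\|\nu_l\|_{\psi_2}^2\|v_l\|^2.\tag{6}$$

It extends to vectors $v_l$, since convexity of the exponential gives $\|X\|_{\psi_2}^2\le\sum_i\|X_i\|_{\psi_2}^2$. Define

$$X_{0,k}=\frac m{n^2}\Big\|\sum_r(\chi_{r,k}-\theta)A_r\Big\|_F^2,\qquad X_{r,k}=\mathbb I\{W_k\in\mathcal B\}\frac{\|z_{r,k}\|^2}{n\kappa^2}\quad(r\in[m]).$$

These all vanish if $\xi=1$. Otherwise, let $L=1+\log\frac1{1-\xi}$.

**Lemma B.3.** *For any $W_k$, we have $\mathbb E_kz_{r,k}=\theta(1-\xi)h_r(w_{r,k})$ and*

$$\frac1m\sum_r\mathbb E_k\|z_{r,k}\|^2\le\frac{2\theta V}{n\kappa^2}\sum_r\|h_r(w_{r,k})\|^2.\tag{7}$$

*If $\xi<1$, then $\mathbb E_k\exp(LX_{r,k}/C_1)\le2$ for $0\le r\le m$, where $C_1$ is an absolute constant.*

*Proof.* Drop the index $k$ and write $z_r=\sum_l\nu_lh_l(w_l)$, with $\nu_l=N_r^{-1}\sum_sM_r^{(s)}(M_l^{(s)}-\xi)$. Condition on the masks of filter $r$. Then $\nu_r=(1-\xi)\chi_r$, and the other $\nu_l$ are independent and centered, with variance $\xi(1-\xi)\chi_r/N_r$. This gives the mean. It also gives (7), because

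$$\xi\,\mathbb E\frac{\chi_r}{N_r}\le2\xi\,\mathbb E\frac{\chi_r}{N_r+1}=\frac2{S+1}\,\mathbb P\big(\mathrm{Bin}(S+1,\xi)\ge2\big)\le\frac{2\theta}S.$$

For the last claim, note that $L(1-\xi)\le1$. A Bernoulli variable $Y$ with mean at least $\xi$ therefore satisfies

$$\mathbb E\exp\big(L(Y-\mathbb EY)^2\big)\le(1-\xi)\exp(L)+\exp\big(L(1-\xi)^2\big)\le6.$$

So $\|Y-\mathbb EY\|_{\psi_2}\lesssim L^{-1/2}$. This bound applies to $\chi_r-\theta$ and, by the triangle inequality, to each $\nu_l$ with $l\ne r$. Also $|\nu_r|\le L^{-1/2}$. Now apply (6), using $\sum_r\|A_r\|_F^2\le n^2/m$ and Lemma B.2(b). ∎

### B.4 Confining the Weights

**Lemma B.4.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le(1-\xi)^24^{-K}m^{-4}$ on which $W_0,\dots,W_K\in\mathcal B$ and $\eta\xi\|D_t\|\le\beta\alpha/4$ for all $t<K$.*

*Proof.* Let $\Lambda=K+\sqrt m/K$, so that $\max\{K,\log m\}\le\Lambda\le2\sqrt m$. Let $\mathcal G$ be the event that $\sum_{k<K}X_{r,k}\le8C_1\Lambda$ for all $0\le r\le m$. It is certain if $\xi=1$. Otherwise, Lemma B.3, the tower property and Markov's inequality give

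$$\mathbb P(\mathcal G^c)\le(m+1)2^K\exp(-8L\Lambda)\le(1-\xi)^24^{-K}m^{-4}.$$

Work on $\mathcal G$. If $W_0,\dots,W_{t+1}\in\mathcal B$, then Lemma B.2(a,c) and (2) give

$$\|D_t\|\le\sum_r\|A_{r,t}-A_r\|+n\sqrt{X_{0,\tau(t)}/m}+\Big\|\sum_rA_r-H^\infty\Big\|\lesssim\epsilon n+nm^{-1/4}\lesssim c^{1/4}\lambda.$$

As $\xi\le\theta$, this is the required bound on $D_t$ once $c$ is small.

It remains to show that $W_0,\dots,W_{T-1}\in\mathcal B$ implies $W_T\in\mathcal B$, for $T\le K$. The schedule takes each value at most $E+1$ times. By Cauchy–Schwarz, every filter $r$ therefore satisfies

$$\sum_{t<T}\|z_{r,\tau(t)}\|\le Z:=\kappa\sqrt{8C_1(E+1)nK\Lambda}.$$

Let $\Sigma=\sum_{t<T}\|e_{\tau(t)}\|$. Lemma B.1 gives $\|e_{\tau(t)}\|\le\|e_0\|+4\eta\xi\sum_{j<t}\rho^{t-1-j}\|b_j\|$. Sum this over $t<T$. Only indices $j\le T-2$ occur, so the bound on $D_j$ applies, and

$$\Sigma\le K\|e_0\|+\tfrac14\Sigma+4\eta\xi n\Gamma_KZ.$$

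Hence $\Sigma+Z\lesssim K\|e_0\|+RZ$, where

$$R=1+\eta\xi n\Gamma_K\le1+\min\{K\lambda/n,\ n/\lambda\}.$$

Thus $R^2\le4\min\{K,n^2/\lambda^2\}$, and $R^2\Lambda\le4(Kn^2/\lambda^2+\sqrt m)\le8\sqrt m$. Adding up the steps of filter $r$ and using (2),

$$\begin{aligned}\|w_{r,T}-w_{r,0}\|\le\eta\sqrt{\tfrac nm}\,(\Sigma+Z)&\lesssim\eta(\kappa+C_y)\left(\frac{nK}{\sqrt{m\delta}}+\sqrt{\frac{(E+1)n^2K}{\sqrt m}}\right)\\&\lesssim c^{1/4}(\kappa+C_y)(E+1)\eta\lambda.\end{aligned}$$

For small $c$, the movement is at most $\kappa\epsilon^2$. ∎

### B.5 Proof of Theorem 4.1

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\ell_t=\|e_t\|_{L^2}$. We split the forcing in (5) into two parts.

**The martingale part.** Let

$$\omega_k=\mathbb I\{W_k\in\mathcal B\}\sum_rA_r(z_{r,k}-\mathbb E_kz_{r,k}).$$

These are martingale differences, and $\mathbb E\|\omega_k\|^2\lesssim n^2\theta V$ by (7) and Lemma B.2(b). In the next sum, group the terms by the value of $\tau(j)$. Different groups are orthogonal in $L^2$, and each has at most $E+1$ terms. Therefore

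$$\Big\|\sum_{j<t}G_{t,j+1}\omega_{\tau(j)}\Big\|_{L^2}^2\lesssim(E+1)\Gamma_t\,n^2\theta V.\tag{8}$$

**The remainder.** We claim that, for $j<K$ and an absolute constant $C_2$,

$$\eta\xi\|b_j-\omega_{\tau(j)}\|_{L^2}\le\frac{\beta\alpha}4\ell_{\tau(j)}+C_2\,\eta\xi\,\epsilon n\sqrt{\theta V}.\tag{9}$$

Put $k=\tau(j)$. On $\mathcal G$,

$$b_j-\omega_k=D_je_k+\sum_r(A_{r,j}-A_r)z_{r,k}+\theta(1-\xi)\sum_rA_rh_r(w_{r,k}).$$

Lemma B.4 bounds the first term. Restricted to $\mathcal G$, the second has $L^2$ norm $\lesssim\epsilon n\sqrt{\theta V}$, by Cauchy–Schwarz, Lemma B.2(b,c) and (7). The third obeys the same bound by Lemma B.2(b).

Off $\mathcal G$, a crude estimate suffices. The quantity $B_t=\|y\|+\sum_r\|h_r(w_{r,t})\|$ bounds the norms of $e_t$, of $z_{r,t}$, and of every subnetwork residual. Thus $B_{t+1}\le B_t+\eta nB_{\tau(t)}$. Since $\eta n\le1$ and $m\ge1/c\ge(C_y/\kappa)^2$, we get $B_t\le2^KB_0\lesssim2^K\kappa\sqrt{mn}$ for all masks. As $\|b_j-\omega_k\|\le5nB_k$, Lemma B.4 gives

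$$\|(b_j-\omega_k)\mathbb I_{\mathcal G^c}\|_{L^2}\lesssim\frac nm\sqrt V\le\epsilon n\sqrt{\theta V}.$$

The last step uses $\epsilon^2\ge1/m$ and $\theta\ge\lambda\ge1/m$. This proves (9).

**Conclusion.** Insert (8) and (9) into (5), and note that $\theta\epsilon^2\Gamma_t\le E+1+K/(m\delta)\le E+2$. For some $F\lesssim\eta\xi n\sqrt{(E+1)V}$ and all $t\le K$, we obtain

$$\ell_t\le\rho^t\ell_0+\frac{\beta\alpha}2\sum_{j<t}\rho^{t-1-j}\ell_{\tau(j)}+F\sqrt{\Gamma_t}.$$

Let $\bar\rho=\rho+\beta\alpha$. By induction,

$$\ell_t\le\bar\rho^{\,t}\ell_0+2F\sqrt{\Gamma_t}.$$

Indeed, the bound at earlier times and $\bar\rho^{-E}\le2$ give $\ell_{\tau(j)}\le2\bar\rho^{\,j}\ell_0+2F\sqrt{\Gamma_t}$. The induction closes because $\beta\alpha\sum_{j<t}\rho^{t-1-j}\bar\rho^{\,j}=\bar\rho^{\,t}-\rho^t$ and $\beta\alpha\Gamma_t\le1$.

For $t\ge1$, Young's inequality and $\Gamma_t\le\min\{t,1/\alpha\}$ now give

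$$\ell_t^2\le(1+\beta\alpha t)\bar\rho^{\,2t}\ell_0^2+4\Big(1+\frac1{\beta\alpha t}\Big)F^2\Gamma_t\le\big((1+\beta\alpha)\bar\rho^{\,2}\big)^t\ell_0^2+\frac{8F^2}{\beta\alpha}.$$

Since $\alpha\le c\le\beta$, we have $(1+\beta\alpha)\bar\rho^{\,2}\le1-(2-4\beta)\alpha$. This is (3). The case $t=0$ is trivial. ∎

### B.6 Proof of Corollary 4.2

For $i)$, read the hypotheses and the $T_i$ with $\lambda$ in place of $\lambda_0$. The hypotheses imply (2) and $m\ge n^5/\lambda^4$. Apply (3) at time $t+1$ with $\beta=\frac14$. Its first term is at most that of (1). Its error is $O(F_1+F_2)$, where

$$F_1=\frac{(E+1)\eta\xi^2(1-\xi)n^3\kappa^2}{\theta\lambda S},\qquad F_2=\frac{(E+1)\eta\xi^2(1-\xi)^2n^3\kappa^2}{\theta\lambda m}.$$

By (2) and $\xi\le\theta$, we have $F_1\le\xi(1-\xi)n\kappa^2/S\le T_7$. If $S\le m$, then $F_2\le F_1$. If $S>m$, then $S\xi\ge m\lambda\ge1$, so $\theta\ge\frac12$ and $1/\theta\le4\theta$. Using $E\le E^2$ and $m\ge n^5/\lambda^4$, we then get $F_2\le4T_1+4T_2$.

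For $ii)$, take $\beta=\min\{\frac14,\frac12-\frac1{16\xi}\}>0$, so that $(2-4\beta)\lambda\ge\lambda_0/4$. Since $\lambda_0/8\le\lambda\le\lambda_0$, exchanging $\lambda$ and $\lambda_0$ in the hypotheses and error terms changes only absolute constants. ∎

## Appendix C: Proof of Proposition 4.3

This appendix is not used in the convergence proof. Take $n=p=d=1$ and $x_{11}=y_1=\kappa=1$, so that $\lambda_0=\frac12$. Fix $\xi$, $\eta$, $K$ and the schedule, and let $S=m\to\infty$. The symbols $O_P$ and $o_P$ refer to the initialization and masks jointly. The residual $e_0$ converges in law to $\mathcal N(-1,\xi^2/2)$.

Suppose $\|W_k-W_0\|_F=O_P(1)$. Then $e_k$ and $\sum_rh_r(w_{r,k})^2$ are $O_P(1)$. Inequality (7), which holds for any weights, gives $\frac1m\sum_rz_{r,k}^2=o_P(1)$. So the gradient computed at time $k$ has Frobenius norm $O_P(1)$. By induction, these bounds hold for all $k\le K$.

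Consequently, only $O_P(\sqrt m)$ filters ever move farther than $m^{-1/4}$. Only $O_P(m^{3/4})$ filters start within $m^{-1/4}$ of zero. So a vanishing fraction of the filters change sign. Moreover, $\theta\to1$, and all $\chi_{r,k}$ equal $1$ with probability tending to one. Hence $D_t$ and $b_t$ are $o_P(1)$, and (4) gives

$$e_t=\gamma_te_0+o_P(1),\qquad\gamma_0=1,\quad\gamma_{t+1}=\gamma_t-\tfrac{\eta\xi}2\gamma_{\tau(t)}.$$

In particular, the expectation of $e_t^2$ over the masks is at least $\gamma_t^2e_0^2-o_P(1)$.

In case $i)$, $\gamma_{t+1}^2\ge(1-\eta/16)^{2t+2}$. Each of the seven error terms in [1] has a factor $E^2$, $1/m$ or $1/S$, so the right side of (1) is $(1-\eta/8)^te_0^2+o(1)$. Since $(1-\eta/16)^2>1-\eta/8$, inequality (1) fails for a large fixed $t$, with probability tending to one.

In case $ii)$, take $\tau(t)=(E+1)\lfloor t/(E+1)\rfloor$. Then $\gamma_{j(E+1)}=(1-\eta(E+1)/2)^j$, which is unbounded because $\eta(E+1)>4$. The right side of (1) is at most $e_0^2+O(E^2)$, uniformly in $t$ and $m$. Taking $j$ and then $m$ large, (1) fails with probability arbitrarily close to one. ∎
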